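# On the Vanishing of Directed Information in Finite-State Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** A truncated estimator of directed information can have a positive limit at every truncation order even though the directed information rate is zero. We give a necessary and sufficient condition for the causally conditional rate to vanish when the processes are outputs of a stationary irreducible finite-state source. Hidden processes, feedback and zero transition probabilities are allowed, and no genericity is assumed. The condition is a finite list of linear identities in one Perron eigenvector. For rational parameters it can be checked in time polynomial in the size of the transition matrices. The result extends to every conditional independence statement whose three sets are finite unions of single samples, infinite pasts and infinite futures. In contrast, approximating the rate within any constant factor is NP-hard. Finally, given a bound on the number of states, we obtain a strongly consistent test of noncausality that uses blocks of a fixed length.

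## I. Introduction

Directed information (DI) [1], [2] measures how much one process helps to predict another. The first question asked about it in applications is whether it is zero, because this decides whether an edge appears in a causal graph [3], [4]. Estimators and tests used in practice cut off the past at a fixed lag [5], [6]. Schamberg and Coleman [7] pointed out that this is rarely harmless, since a component of a Markov process typically has infinite memory. They used d-separation to study when the cutoff is justified, and for jointly Markov processes they enclosed the DI rate between a partial and a truncated DI. These tools do not settle whether the rate of a given model is zero. The graph misses independences that depend on the parameter values. The upper bound can be positive at every order when the rate is zero (Section VI), and the joint Markov property behind it typically fails when some process is unobserved.

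For linear Gaussian models the question has an exact answer. One solves a Riccati equation and checks finitely many matrix identities [8]–[10]. For finite alphabets, the conditional law of the state given the infinite past is random, and its distribution, Blackwell's measure [11], is often fractal. Linear algebra is known to decide whether two hidden Markov models are equivalent [12] and whether one is Markov [13], [14]. Mutual singularity is also decidable in polynomial time [15]. The evolution of independence statements about single time slices of a dynamic Bayesian network is studied in [16]. We know of no earlier exact finite criterion for the vanishing of the DI rate of general hidden Markov processes.

This paper gives such a criterion for stationary irreducible finite-state sources. Conditional independence imposes quadratic equations on the support of Blackwell's measure. We show that all quadratic equations satisfied on this support can be read from two independent copies of the source, conditioned to produce the same output. The resulting eigenvalue problem takes the place of the Riccati equation.

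Theorem 1 characterizes conditional independence for sets of samples whose pattern is eventually constant in both time directions. For rational transition matrices, Theorem 2 decides these statements in polynomial time, and Theorem 3 bounds a nonzero conditional information away from zero. Theorem 4 shows that approximating the size of the rate is NP-hard. Theorem 5 turns the criterion into a test from data when a bound on the number of states is known.

## II. Preliminaries

### A. Notation

All alphabets are finite and logarithms are natural. We write $X_i^j=(X_i,\dots,X_j)$ and allow infinite endpoints. The vectors $v,\nu,\pi,\beta$ are rows, while $\gamma$ and the all-ones vector $\mathbf 1$ are columns.

### B. Finite-State Sources

Let $W_i$ collect the samples at time $i\in\mathbb Z$ of finitely many processes, which include $X$, $Y$ and $Z$. Each of these three may be a collection of processes, and $Z$ may be absent. A *source* with $m$ states is given by nonnegative $m\times m$ matrices $M_w$ such that
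$$
\Pr(W_i=w,\ S_i=t\mid S_{i-1}=s,\ S_{-\infty}^{i-2},\ W_{-\infty}^{i-1})=M_w(s,t).
$$
Throughout, $P=\sum_wM_w$ is irreducible and the source is stationary. Its invariant law is $\pi$, and $\pi_*=\min_s\pi(s)>0$. The ergodic jointly $d$-Markov collections of [7] are sources whose state is the block of the last $d$ samples. Every subcollection of the outputs of a source is again the output of a source.

A *letter* $x$ assigns values to some of the processes at one time. We let $M_x$ be the sum of $M_w$ over all $w$ consistent with $x$. For a word $u=x_1\cdots x_k$, put $M_u=M_{x_1}\cdots M_{x_k}$. The empty word gives the identity matrix. The probability of $u$ is $p(u)=\pi M_u\mathbf 1$, and
$$
M_u(s,t)\le p(u)/\pi_* . \tag{1}
$$

### C. Directed Information

The causally conditional DI rate is
$$
\bar I(Y\to X\,\|\,Z)=\lim_{n\to\infty}\frac1n\sum_{i=1}^nI(X_i;Y_1^i\mid X_1^{i-1},Z_1^i)
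=I(X_1;Y_{-\infty}^1\mid X_{-\infty}^0,Z_{-\infty}^1). \tag{2}
$$
The second equality holds because each summand is a difference of two convergent conditional entropies. The partial and truncated rates $\bar I_P^{(k)}$ and $\bar I_T^{(k)}$ of [7] satisfy
$$
\begin{aligned}
\bar I-\bar I_P^{(k)}&=I(X_1;Y_{-\infty}^{-k}\mid X_{-\infty}^0,Z_{-\infty}^1),\\
\bar I_T^{(k)}-\bar I&=I(X_1;X_{-\infty}^{-k},Z_{-\infty}^{-k}\mid X_{1-k}^0,Z_{1-k}^1),
\end{aligned} \tag{3}
$$
where the second line assumes that $(X,Y,Z)$ is jointly $d$-Markov and $k\ge d$.

### D. Independence Statements

A *node* is a pair consisting of a process and a time. For a set $A$ of nodes, $W_A$ denotes the corresponding samples. The *slice* of $A$ at time $i$ is the set of processes it contains at that time.

**Definition 1.** A triple $(A,B,C)$ of disjoint sets of nodes is *regular* if, for some $\ell\ge1$, the slices of each set are constant over the times $i\le0$ and constant over the times $i>\ell$.

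A regular triple is specified by its slices at times $0,\dots,\ell+1$. Disjoint sets that are finite unions of single samples, pasts and futures form a regular triple after a time shift. In particular, the vanishing of each quantity in (2) and (3) is a statement $W_A\perp W_B\mid W_C$ for a regular triple. So is conditional independence of entire trajectories.

## III. Characterization of Processes with Vanishing Directed Information

### A. The Support of the Filter

In this subsection and the next, fix a subcollection $U$ of the processes. Letters and words are values of $U$. Define the filter and its linear state space by
$$
\beta=\Pr(S_0=\cdot\mid U_{-\infty}^0),\qquad V=\operatorname{span}\{\pi M_u: u\text{ a word}\}.
$$
Let $\Lambda$ be the closed support of the law of $\beta$, and let $\mathcal G$ be the closure of $\{M_u/p(u):p(u)>0\}$. By (1), $\mathcal G$ is compact.

The existence of a rank-one matrix in $\mathcal G$ is the Kochman–Reeds condition for ergodicity of the filter [17], [18], and it can fail [19]. The next lemma shows that it always holds after restriction to $V$. The use of martingale increments follows a standard idea from the theory of random matrix products [20].

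**Lemma 1.** Let $\nu\in\Lambda$.

(a) We have $\nu\in V$, and every $\nu M_u$ is a nonnegative multiple of a point of $\Lambda$.

(b) There is $G\in\mathcal G$ such that $vG=(vG\mathbf 1)\,\nu$ for all $v\in V$.

*Proof.* Let $G_k=M_u/p(u)$ with $u=U_{1-k}^0$, and put $\beta_k=\pi G_k$. By martingale convergence, $\beta_k\to\beta$ almost surely and in $L^1$. Hence $\Lambda\subset V$.

Given $U_{-\infty}^0$, a word $u$ is emitted next with probability $\beta M_u\mathbf 1$, after which the filter is $\beta M_u/(\beta M_u\mathbf 1)$. If $\nu M_u\ne0$, both expressions are continuous at $\beta=\nu$ and the first is positive there. Stationarity then puts $\nu M_u/(\nu M_u\mathbf 1)$ in $\Lambda$. This proves (a).

For (b), take $v=\pi M_e$ for a word $e$. Summing over words with $p(eu)>0$ gives
$$
\mathbb E\|vG_k-(vG_k\mathbf 1)\beta_k\|_1
=\sum_{|u|=k}p(eu)\left\|\frac{\pi M_{eu}}{p(eu)}-\frac{\pi M_u}{p(u)}\right\|_1
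\le\mathbb E\|\beta_{k+|e|}-\beta_k\|_1\to0 .
$$
Finitely many such $v$ span $V$. Along a subsequence, therefore, $vG_k-(vG_k\mathbf 1)\beta_k\to0$ almost surely for all $v\in V$. Any limit point $G$ of this subsequence satisfies (b) with $\nu=\beta$. Since $\mathcal G$ is compact, the set of $\nu$ for which (b) holds is closed. It has full measure, so it contains $\Lambda$. ∎

Every $G\in\mathcal G$ is nonnegative and satisfies $\pi G\mathbf 1=1$. In particular, $G\mathbf 1$ has a positive entry.

### B. Two Copies of the Source

Consider the linear map on $m\times m$ matrices
$$
\mathcal T(K)=\sum_xM_x^{\mathsf T}KM_x ,
$$
where $x$ runs over letters. It is represented by a nonnegative $m^2\times m^2$ matrix. Let $\rho$ be its spectral radius. Maps of this form underlie Kusuoka's measures [21] and the computation of Rényi entropies of hidden Markov models [22].

We have $\sum_{|u|=k}p(u)^2=\mathbf 1^{\mathsf T}\mathcal T^k(\pi^{\mathsf T}\pi)\mathbf 1$. This is positive for every $k$, so $\rho>0$. It is also at least $\pi_*^2\rho^k$. Thus
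$$
N(\lambda)=\sum_u\lambda^{|u|}p(u)^2
$$
is finite for $0\le\lambda<1/\rho$ and tends to infinity as $\lambda\uparrow1/\rho$. Define
$$
\mathcal E(K)=\lim_{\lambda\uparrow1/\rho}\frac{(I-\lambda\mathcal T)^{-1}(K)}{N(\lambda)}
=\lim_{\lambda\uparrow1/\rho}\frac1{N(\lambda)}\sum_u\lambda^{|u|}M_u^{\mathsf T}KM_u . \tag{4}
$$
The limit exists because the entries are rational in $\lambda$ and, by (1), bounded. Since $N(\lambda)\to\infty$,
$$
\mathcal E\mathcal T=\mathcal T\mathcal E=\rho\,\mathcal E . \tag{5}
$$
Let $\mathcal E^*$ be the adjoint map, obtained by writing $M_uKM_u^{\mathsf T}$ in (4).

**Definition 2.** The *boundary matrices* of $U$ are
$$
Q=\mathcal E(\pi^{\mathsf T}\pi),\qquad R=\mathcal E^*(\mathbf 1\mathbf 1^{\mathsf T}).
$$

Both are positive semidefinite and entrywise nonnegative, and $\mathbf 1^{\mathsf T}Q\mathbf 1=\pi R\pi^{\mathsf T}=1$. The matrix $Q$ is the limiting joint law, in the sense of (4), of the final states of two independent copies of the source whose $U$-outputs have agreed for a long time.

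**Lemma 2.** The diagonal entries of $Q$ and $R$ are positive, and
$$
\mathcal E(v^{\mathsf T}v)=(vRv^{\mathsf T})\,Q\qquad\text{for all }v\in V. \tag{6}
$$
On the invariant space $V^{(2)}=\operatorname{span}\{v^{\mathsf T}v:v\in V\}$, the number $\rho$ is an algebraically simple eigenvalue of $\mathcal T$, with eigenvector $Q$.

*Proof.* Since $Q$ is nonzero and positive semidefinite, some $Q(s,s)$ is positive. By (5), $\rho^{|u|}Q(t,t)\ge M_u(s,t)^2Q(s,s)$ for every $u$. Irreducibility makes every $Q(t,t)$ positive. The same argument applies to $R$.

Put $h(v)=vRv^{\mathsf T}=\mathbf 1^{\mathsf T}\mathcal E(v^{\mathsf T}v)\mathbf 1$. This is positive for nonzero $v\ge0$. Let $g(v)$ be any fixed entry of $\mathcal E(v^{\mathsf T}v)$, and let $\kappa$ be the maximum of $g/h$ over probability vectors in $V$, attained at $v_0$. The quadratic form $f=\kappa h-g$ is nonnegative on the nonnegative vectors of $V$. By (5),
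$$
\rho f(v)=\sum_xf(vM_x).
$$
Since $f(v_0)=0$, induction gives $f(v_0M_u)=0$ for every word $u$.

Fix $\nu\in\Lambda$ and take $G$ from Lemma 1(b). Irreducibility provides a word $e$ with $v_0M_eG\mathbf 1>0$. By homogeneity and continuity, $f(v_0M_eG)=0$. But $v_0M_eG$ is a positive multiple of $\nu$, so $\kappa=g(\nu)/h(\nu)$.

Applying the same argument to $-g$ shows that the minimum of $g/h$ has this value too. Hence $g(v)=g(\pi)h(v)$ for all nonnegative $v\in V$. These vectors include a neighborhood of $\pi$ in $V$, so the identity holds on all of $V$. This proves (6).

Finally, $\mathcal E$ is a nonzero multiple of the leading Laurent coefficient of the resolvent of $\mathcal T$ at $\rho$. If that pole had order at least two, we would have $\mathcal E^2=0$. However, $\mathbf 1^{\mathsf T}\mathcal E(Q)\mathbf 1=\operatorname{tr}(QR)>0$. So $\mathcal E$ is a multiple of the spectral projection at $\rho$. By (6), its restriction to $V^{(2)}$ has rank one, with range spanned by $Q$. ∎

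Conditioning two copies to agree weights a word by $p(u)^2$ in place of $p(u)$, which usually changes the set of typical histories. The next lemma shows that it nevertheless recovers exactly the quadratic equations satisfied by the filter.

**Lemma 3.** We have
$$
\operatorname{span}\{\nu^{\mathsf T}\nu:\nu\in\Lambda\}=\operatorname{span}\{M_u^{\mathsf T}QM_u:u\text{ a word}\}. \tag{7}
$$

*Proof.* By Lemma 1(a), the left side is invariant under each map $K\mapsto M_u^{\mathsf T}KM_u$, and hence under $\mathcal E$. By (6) it contains $Q=\mathcal E(\nu^{\mathsf T}\nu)/(\nu R\nu^{\mathsf T})$. It therefore contains the right side.

Conversely, let $\nu\in\Lambda$ and take $G$ from Lemma 1(b). The right side is closed, so it contains $G^{\mathsf T}QG$. Since $Q\in V^{(2)}$,
$$
G^{\mathsf T}QG=\big((G\mathbf 1)^{\mathsf T}Q\,(G\mathbf 1)\big)\,\nu^{\mathsf T}\nu .
$$
The scalar is positive by Lemma 2. ∎

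We also need the time-reversed statements. Put $\gamma(s)=\Pr(S_0=s\mid U_1^\infty)/\pi(s)$, and let $\Gamma$ be the support of the law of $\gamma$. With $D=\operatorname{diag}(\pi)$, the reversed source has matrices $D^{-1}M_x^{\mathsf T}D$ and filter $\gamma^{\mathsf T}D$. Its first boundary matrix is $DRD$. Applying Lemmas 2 and 3 to it gives, for $\gamma\in\Gamma$,
$$
\mathcal E^*(\gamma\gamma^{\mathsf T})=(\gamma^{\mathsf T}Q\gamma)R,\qquad
\operatorname{span}\{\gamma\gamma^{\mathsf T}:\gamma\in\Gamma\}=\operatorname{span}\{M_uRM_u^{\mathsf T}:u\text{ a word}\}. \tag{8}
$$

### C. Necessary and Sufficient Conditions

Let $(A,B,C)$ be regular. The subscript $-$ marks the objects defined above when $U$ is the slice of $C$ at time $0$. The subscript $+$ refers to its slice at time $\ell+1$.

A *window* is an interval $\{j,\dots,k\}$ containing $\{1,\dots,\ell\}$. An *assignment* $(a,b,c)$ gives values to the nodes of $A$, $B$ and $C$ in the window. It determines four words, with matrices $M_{abc}$, $M_{ac}$, $M_{bc}$ and $M_c$. Define the bilinear form
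$$
\delta_{abc}(K,K')=\operatorname{tr}(KM_{abc}K'M_c^{\mathsf T})-\operatorname{tr}(KM_{ac}K'M_{bc}^{\mathsf T}).
$$
Differences of products of this kind appear at finite lags in nonparametric causality tests [23]. Here the boundary matrices account for the infinite past and future.

**Theorem 1.** For a stationary irreducible source with $m$ states and a regular triple $(A,B,C)$, we have $W_A\perp W_B\mid W_C$ if and only if
$$
\delta_{abc}(Q_-,R_+)=0 \tag{9}
$$
for every assignment on every window. It suffices to check windows that extend $\{1,\dots,\ell\}$ by fewer than $2m^2$ steps on each side.

*Proof.* Conditional independence holds if and only if, for every window, the parts of $W_A$ and $W_B$ in that window are independent given all of $W_C$.

Fix a window $\{j,\dots,k\}$, and let $C^<$ and $C^>$ be the samples of $W_C$ before and after it. Put
$$
\beta=\Pr(S_{j-1}=\cdot\mid C^<),\qquad \gamma(s)=\Pr(S_k=s\mid C^>)/\pi(s).
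$$
By stationarity their laws have supports $\Lambda_-$ and $\Gamma_+$. For events $F$ of $C^<$ and $F'$ of $C^>$, the Markov property gives
$$
\Pr(F,\ a,b,c,\ F')=\mathbb E[1_F\,\beta]\;M_{abc}\;\mathbb E[1_{F'}\,\gamma].
$$
Thus $\beta M_{abc}\gamma$ is the joint density with respect to the product of the laws of $C^<$ and $C^>$. In particular, when $W_C$ takes the values $c$ in the window,
$$
\Pr(a,b\mid W_C)=\frac{\beta M_{abc}\gamma}{\beta M_c\gamma}. \tag{10}
$$
Independence in this window is therefore equivalent to
$$
(\beta M_{abc}\gamma)(\beta M_c\gamma)=(\beta M_{ac}\gamma)(\beta M_{bc}\gamma) \tag{11}
$$
for all assignments and almost every $(\beta,\gamma)$ under the product law. Pairs with $\beta M_c\gamma=0$ need no separate treatment, because all four factors then vanish.

By continuity, this is equivalent to (11) on all of $\Lambda_-\times\Gamma_+$. Equation (11) says that $\delta_{abc}(\beta^{\mathsf T}\beta,\gamma\gamma^{\mathsf T})=0$. By (7) and (8), independence in the window is thus equivalent to
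$$
\delta_{abc}\big(M_u^{\mathsf T}Q_-M_u,\ M_{u'}R_+M_{u'}^{\mathsf T}\big)=0 \tag{12}
$$
for all assignments and all words $u$, $u'$ over the left and right slices of $C$. Taking both words empty shows that (9) is necessary.

Conversely, assume (9) on all windows. Extend the given window by $|u|$ steps on the left and $|u'|$ steps on the right, and give $C$ the values $u$ and $u'$ there. Sum (9) over all values of $A$ and $B$ at the added times. In both traces this marginalizes the added samples of $A$ and $B$, and the result is (12).

For the last statement, set
$$
\Phi_{abc}=(M_{abc}\otimes M_c)\oplus(M_{ac}\otimes M_{bc}).
$$
This $2m^2\times2m^2$ matrix is the product, over the times in the window, of one-step matrices of the same form. Moreover,
$$
\delta_{abc}(Q_-,R_+)=\alpha\,\Phi_{abc}\,\omega, \tag{13}
$$
where the row $\alpha$ lists the entries of $Q_-$ and then those of $-Q_-$, and the column $\omega$ lists the entries of $R_+$ twice.

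Consider the span of the vectors obtained by multiplying $\alpha$ by at most $r$ one-step matrices for the left slices. These spans increase with $r$ and remain constant once two consecutive ones agree. They therefore stabilize by $r=2m^2-1$. The same holds for $\omega$ on the right. ∎

For the DI rate, the slices after time $1$ are empty, so $R_+=\mathbf 1\mathbf 1^{\mathsf T}$. Since $P\mathbf 1=\mathbf 1$, the window need not be extended to the right.

**Corollary 1.** For a stationary irreducible source with at most $m$ states, let $Q$ be the first boundary matrix of $U=(X,Z)$. Then $\bar I(Y\to X\,\|\,Z)=0$ if and only if
$$
(M_wM_{xyz}\mathbf 1)^{\mathsf T}Q\,(M_{\bar w}M_z\mathbf 1)
=(M_wM_{yz}\mathbf 1)^{\mathsf T}Q\,(M_{\bar w}M_{xz}\mathbf 1) \tag{14}
$$
for all values $x,y,z$ and all $(X,Y,Z)$-words $w$ with $|w|<2m^2$. Here $\bar w$ is $w$ with its $Y$-values deleted.

### D. Deciding the Conditions in Polynomial Time

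Suppose that the nonzero matrices $M_w$ are listed, with rational entries written in binary, together with the slices of a regular triple. Let $L$ be the length of this input. The matrices are given explicitly, so we make no claim of efficiency in terms of a compressed description of a large network.

**Theorem 2.** For a stationary irreducible source with rational matrices and a regular triple, $W_A\perp W_B\mid W_C$ can be decided deterministically in time polynomial in $L$. In particular, so can $\bar I(Y\to X\,\|\,Z)=0$.

*Proof.* By (13), it suffices to test a basis of the span of all the matrices $\Phi_{abc}$. This span has dimension at most $2m^4$, and we find a basis by the method of [12].

A one-step matrix is nonzero only if $M_{ac}$ and $M_{bc}$ are both nonzero. There are therefore at most $L^2$ nonzero one-step matrices for each slice, and they can be enumerated from pairs of listed letters. Start with the identity. For $i=1,\dots,\ell$, multiply the current matrices by all one-step matrices for time $i$, and retain a maximal linearly independent subset of the products.

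Next, multiply on the left by one-step matrices for time $0$, and on the right by those for time $\ell+1$. Add a product whenever it enlarges the span, and stop when none does. Each retained matrix is a product of at most $\ell+2m^4$ one-step matrices. All entries thus have polynomial bit length, and the procedure takes polynomial time.

It remains to evaluate (13) exactly. The vector $\pi$ is found by rational linear algebra. The number $\lambda_\pm=1/\rho_\pm$ is the least positive root of $\det(I-\lambda\mathcal T_\pm)$, and a rational interval isolating it can be found in polynomial time [24].

By (4) and Cramer's rule, each entry of $Q_-$ or $R_+$ is the limit at $\lambda_-$ or $\lambda_+$ of a univariate rational function computable in polynomial time. The limit is finite, so after reduction to lowest terms the denominator does not vanish there. Clearing denominators turns each test into
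$$
F(\lambda_-,\lambda_+)=0
$$
for an integer polynomial $F$ of polynomial degree and coefficient length. Together with the defining equations and isolating intervals of $\lambda_\pm$, this is an existential sentence over the reals in two variables. Such sentences are decidable in polynomial bit complexity when the number of variables is fixed [24]. ∎

By (3), the algorithm also decides whether the partial DI of order $k$ is exact, in time polynomial in $L$ and $k$. For jointly $d$-Markov processes and $k\ge d$, it does the same for the truncated DI.

## IV. Quantifying Nonzero Directed Information

Although the DI rate has no known closed form, the criterion yields a separation bound like the one for algebraic numbers.

**Theorem 3.** There is a universal polynomial $q$ such that, under the assumptions of Theorem 2, $I(W_A;W_B\mid W_C)$ is either zero or at least $2^{-q(L)}$.

*Proof.* Write $\mathrm{poly}$ for a universal polynomial in $L$, which may change from line to line. Suppose independence fails. The proof of Theorem 2 then gives an assignment on a window of polynomial length with $\delta_{abc}(Q_-,R_+)\ne0$.

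This number and the diagonal entries of $R_-$ and $Q_+$ are nonzero values of rational functions at $(\lambda_-,\lambda_+)$. The functions and the defining polynomials of $\lambda_\pm$ have polynomial degree and coefficient length. By Liouville's inequality [25, Ch. 3], all these numbers have modulus at least $2^{-\mathrm{poly}}$. So does $\pi_*$.

By (4) and the Cayley–Hamilton theorem, $\mathcal E_\pm=\sum_{i<m^2}c_i^\pm\mathcal T_\pm^i$. The entries of $\mathcal E_\pm$ are at most $\pi_*^{-2}$. Using only a linearly independent set of the rational matrices $\mathcal T_\pm^i$, Cramer's rule gives $|c_i^\pm|\le2^{\mathrm{poly}}$.

For $\beta\in\Lambda_-$ and $\gamma\in\Gamma_+$, equations (6) and (8) now yield
$$
(\beta R_-\beta^{\mathsf T})(\gamma^{\mathsf T}Q_+\gamma)\,\delta_{abc}(Q_-,R_+)
=\sum_{i,j<m^2}c_i^-c_j^+\sum_{|u|=i,\,|u'|=j}
\delta_{abc}\big(M_u^{\mathsf T}\beta^{\mathsf T}\beta M_u,\ M_{u'}\gamma\gamma^{\mathsf T}M_{u'}^{\mathsf T}\big).
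$$
The left side has modulus at least $2^{-\mathrm{poly}}$, because $\beta$ has an entry at least $1/m$ and $\gamma$ has an entry at least $1$.

By (10) on the extended window, each term of the inner sum equals $f^2\Delta$, where
$$
f=\beta M_uM_cM_{u'}\gamma\le1/\pi_*,\qquad
\Delta=\Pr(a,b\mid W_C)-\Pr(a\mid W_C)\Pr(b\mid W_C).
$$
Here $f$ is the density of $W_C$. Take absolute values and integrate against the product law of $\beta$ and $\gamma$. Each inner sum contributes at most $\mathbb E|\Delta|/\pi_*$, so $\mathbb E|\Delta|\ge2^{-\mathrm{poly}}$. Pinsker's and Jensen's inequalities give $I(W_A;W_B\mid W_C)\ge2(\mathbb E|\Delta|)^2$. ∎

Theorem 3 suggests deciding noncausality by computing the rate to polynomially many digits. Unless $\mathrm P=\mathrm{NP}$, that cannot be done in polynomial time, as the next result shows. Its proof uses a random clause as a hidden state, a familiar device in hardness proofs for probabilistic automata [26].

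**Theorem 4.** For each fixed $0<\eta<1$, it is NP-hard to approximate $\bar I(Y\to X)$ within a factor $2^{L^{1-\eta}}$ for stationary irreducible sources with rational matrices. This holds with ternary $X$, binary $Y$, and the promise that the rate is positive.

*Proof.* Take a 3-CNF formula with $n$ variables and $r$ clauses, and let $\varepsilon=2^{-b}\le1/2$. The source runs in independent rounds of length $n+2$. In each round it draws a hidden uniform clause and an independent fair bit $\sigma$. The process $Y$ equals $\sigma$ throughout the round. The process $X$ emits a marker, then $n$ independent fair bits $\xi$, and then a final bit $\phi$. The probability that $\phi=1$ is
$$
\varepsilon\sigma+\tfrac12\,1\{\xi\text{ falsifies the hidden clause}\}.
$$
The state records the position, the clause, $\sigma$, and whether the clause has been satisfied so far. The reachable states form an irreducible chain of size $O(nr)$.

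The past of $X$ determines the position in the round, and only the last step contributes to (2). Hence
$$
\bar I(Y\to X)=\frac{I(\phi;\sigma\mid\xi)}{n+2}>0 .
$$
Let $f(\xi)$ be the fraction of falsified clauses. Given $(\xi,\sigma)$, the bit $\phi$ has mean $\varepsilon\sigma+f(\xi)/2$.

If $f(\xi)=0$, then $\phi=1$ has conditional probability $\varepsilon/2$ and reveals $\sigma$. A satisfiable formula therefore gives
$$
I(\phi;\sigma\mid\xi)\ge2^{-n-1}\varepsilon\log2 .
$$
If $f(\xi)\ge1/r$, put $\theta=(f(\xi)+\varepsilon)/2\in[1/(2r),3/4]$. Bounding relative entropy by $\chi^2$-divergence shows that the information given this $\xi$ is at most
$$
\frac{\varepsilon^2}{4\theta(1-\theta)}\le2r\varepsilon^2 .
$$
An unsatisfiable formula therefore gives $I(\phi;\sigma\mid\xi)\le2r\varepsilon^2$.

The two bounds differ by the factor $2^{b-n}(\log2)/(4r)$. Since $L\le b\cdot\mathrm{poly}(n,r)$, this factor exceeds $2^{2L^{1-\eta}}$ when $b$ is a sufficiently large polynomial in $n+r$. An approximation would then decide satisfiability. ∎

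## V. Testing Without Truncation Bias

Condition (14) is written in terms of hidden states, but it can be evaluated from observed block probabilities. The guarantee below is asymptotic and holds for each fixed source.

**Theorem 5.** Fix $m$ and the alphabets. There is an explicit statistic $T_n$, computed from the frequencies of blocks of length $2m-1$ in $(X,Y,Z)_1^n$, with the following properties for every stationary irreducible source with at most $m$ states.

(a) If $\bar I(Y\to X\,\|\,Z)=0$, then $nT_n=O(\log\log n)$ almost surely. Moreover, $nT_n$ converges in law to a finite sum of independent $\chi_1^2$ variables with nonnegative, source-dependent weights.

(b) Otherwise, $T_n$ converges almost surely to a positive constant.

Thus the test that reports an influence when $nT_n>\log n$ almost surely makes only finitely many errors.

*Proof.* We first express (14) through true block probabilities, using the minimal realization of [27].

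The matrix $(p(we))$, indexed by $(X,Y,Z)$-words $w$ and $e$, attains its full rank on words of length less than $m$. Choose a nonsingular submatrix $H=(p(w_ie_j))$ of maximal size among these words, and put
$$
M_x^\circ=(p(w_ixe_j))_{ij}H^{-1},\qquad
\pi^\circ=(p(e_j))_jH^{-1},\qquad
\mathbf 1^\circ=(p(w_i))_i .
$$
Let $J$ be the matrix with columns $M_{e_j}\mathbf 1$, multiplied on the right by $H^{-1}$. Then $\pi J=\pi^\circ$, and for $v\in\operatorname{span}\{\pi M_w\}$,
$$
vM_xJ=vJM_x^\circ,\qquad v\mathbf 1=vJ\mathbf 1^\circ . \tag{15}
$$
Indeed, $v-\sum_i(vJ)_i\,\pi M_{w_i}$ annihilates each $M_{e_j}\mathbf 1$, and hence every $M_e\mathbf 1$, by maximality of $H$.

The space $V$ for $U=(X,Z)$ lies in this span, and $Q\in V^{(2)}$. So both sides of (14) are unchanged when $M,\mathbf 1,Q$ are replaced by $M^\circ,\mathbf 1^\circ$ and $Q^\circ=J^{\mathsf T}QJ$.

To find $Q^\circ$, choose a maximal nonsingular submatrix of $(p(ue))$, where $u$ runs over $(X,Z)$-words and $|u|,|e|<m$. For its row indices $u_i$, let $F$ have rows $\pi^\circ M^\circ_{u_i}$. These rows form a basis of $VJ$. For each $(X,Z)$-letter $x$, set
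$$
N_x=FM_x^\circ F^{\mathsf T}(FF^{\mathsf T})^{-1}.
$$
By (15), the map $K\mapsto\sum_xN_x^{\mathsf T}KN_x$ on symmetric matrices is a quotient of $\mathcal T$ on $V^{(2)}$. The image of $Q$ is nonzero because $\mathbf 1^{\mathsf T}Q\mathbf 1=1$. By Lemma 2, $\rho$ is a simple eigenvalue of this quotient, and all other eigenvalues have smaller real part. Its eigenvector $K$, normalized by $(F\mathbf 1^\circ)^{\mathsf T}K(F\mathbf 1^\circ)=1$, satisfies $Q^\circ=F^{\mathsf T}KF$.

Let $g(p)$ be the finite vector of differences between the two sides of (14), computed in this way from the block probabilities $p$. With the two submatrices held fixed, $g$ is smooth near the true $p$. Its construction uses only inverses of nonsingular matrices and the eigenvector of a simple eigenvalue.

Now let $\hat p$ be the empirical block probabilities. Select each submatrix by taking the largest size at which some empirical minor exceeds $n^{-1/3}$ in modulus, and then the first such minor in a fixed order. Put $T_n=\|g(\hat p)\|_2^2$, or $T_n=0$ if the construction is undefined.

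For finite irreducible chains, $\sqrt n(\hat p-p)$ has a centered Gaussian limit, and $\|\hat p-p\|=O(\sqrt{\log\log n/n})$ almost surely [28]. The selected submatrices are therefore eventually the first nonsingular ones of maximal size. By Corollary 1, $g(p)=0$ exactly when the rate is zero. Smoothness of $g$ and the delta method give (a), and continuity gives (b). ∎

## VI. An Example

Let $X$ be generated by the two-state source
$$
M_{X=0}=\begin{pmatrix}1/2&0\\0&0\end{pmatrix},\qquad
M_{X=1}=\begin{pmatrix}0&1/2\\1&0\end{pmatrix},
$$
and let $Y_i=S_{i-1}$. The pair $(X,Y)$ is jointly Markov. After any observed run of $k$ ones, both states have positive conditional probability, and they predict the next value of $X$ differently. Hence $\bar I_T^{(k)}(Y\to X)>0$ for every $k$. A consistent test of truncated DI at any fixed order will therefore report an influence with probability tending to one.

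Here
$$
\mathcal T\begin{pmatrix}a&b\\c&d\end{pmatrix}
=\begin{pmatrix}a/4+d&c/2\\b/2&a/4\end{pmatrix},\qquad
\rho=\frac{1+\sqrt{17}}8,\qquad
Q=\frac1{4\rho+1}\begin{pmatrix}4\rho&0\\0&1\end{pmatrix}.
$$
Because $Q$ is diagonal, (14) is an average of the corresponding identities for the source started in a known state. In that case each $Y_i$ is a function of the earlier outputs of $X$, so those identities hold. Corollary 1 gives $\bar I(Y\to X)=0$. Every truncated value in this example is pure bias, and the test of Theorem 5 reaches the correct conclusion from blocks of length three.
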